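# GMRES and the Arnoldi algorithm for analytic kernels with principal minors of constant sign

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze GMRES for injective integral operators on $L^2(0,1)$ whose kernel is entire and whose principal minors of any given order do not change sign. Normality is not required, and the class contains the BAART equation. We prove that the residual decays at least as fast as the singular values, up to an arbitrarily small loss in the exponent. Under a source condition, a discrepancy principle with an enlarged threshold gives the optimal Hölder rate, with the same kind of loss. For BAART with its standard solution, the worst-case error at noise level $\delta$ is then $O(\delta^{1/2-\varepsilon})$, while that of LSQR decays at most logarithmically, however it is stopped. For kernels $e^{x\eta(y)}$, with $\eta$ entire and strictly monotone, and for generic starting vectors, we find the exact fraction of the leading singular values that the Arnoldi algorithm computes with relative accuracy. For BAART it is $2/\pi$.

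**Keywords.** Linear ill-posed problem, Analytic kernel, Total positivity, Arnoldi algorithm, GMRES.

## 1 Introduction

This paper concerns the first kind equation

$$(Af)(x)=\int_0^1 k(x,y)f(y)\,dy=g(x),\qquad 0\le x\le 1, \tag{1}$$

and its solution by GMRES, which does not need the adjoint of $A$.

For the Conjugate Gradient method and LSQR there is a complete regularization theory [9, 16]. Much less is known for GMRES. Calvetti, Lewis and Reichel [2] proved that it regularizes when the iteration with exact data terminates in finitely many steps. Whether $f$ belongs to the closed Krylov subspace is studied in [5], and the answer is positive for compact normal operators [4]. The distance of $A$ from the rotated Hermitian matrices is examined in [6]. The experiments of [17] suggest that GMRES is useful only for very moderately ill-posed problems, and those of [8] show how hard it can be to approximate singular values without the adjoint.

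Our starting point is Novati's paper [18]. It observes that GMRES is fast and accurate on the BAART equation [1],

$$\int_0^\pi e^{x\cos y}f(y)\,dy=\frac{2\sinh x}{x},\qquad 0\le x\le \pi/2,\qquad f(y)=\sin y, \tag{2}$$

although this problem is severely ill-posed and far from normal (see also the qualitative discussion in [12]). The explanation proposed in [18] is that, for Hilbert-Schmidt operators, the iterates converge, the residuals decay like the singular values, and the Hessenberg matrices reproduce the dominant singular values. The arguments presuppose that the Krylov subspaces are dense, and the conclusions need further hypotheses (Remark 8 and Theorem 12 below). To our knowledge, convergence has not been proved even for (2).

We show that analyticity of $k$, together with a sign condition on its principal minors, can take the place of normality. The sign condition controls the product $\Gamma(x,y)\Gamma(y,x)$ of the resolvent kernel with its transpose. Analyticity prevents one factor from being much larger than the other. For entire kernels the resolvent is therefore almost as small, on suitable circles, as that of a normal operator, and nearly optimal convergence rates follow. For real analytic kernels we obtain Hölder rates under a sufficiently strong source condition.

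For (2) the theory separates GMRES from LSQR. The GMRES error is $O(\delta^{1/2-\varepsilon})$, whereas the worst-case error of LSQR, TSVD and standard Tikhonov regularization is at least a multiple of $(\log\log\delta^{-1}/\log\delta^{-1})^{3/2}$. We also settle, for exponential kernels, how many singular values are available after $m$ Arnoldi steps. In [18, Section 5] this number is expected to be much smaller than $m$ and to depend on the decay rate. For generic starting vectors it is in fact asymptotic to $m/L$, where $L$ is an explicit geometric constant, equal to $\pi/2$ for BAART.

Section 2 fixes the setting, and Section 3 contains the resolvent estimate. GMRES is analyzed in Section 4. Section 5 treats exponential kernels and BAART, and Section 6 the singular values.

## 2 The methods and the class of kernels

Let $\Omega=[0,1]$ and let $\mathcal H$ be the complex space $L^2(\Omega)$. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\dots$. Its nonzero eigenvalues $\lambda_j$ are ordered by decreasing modulus and repeated according to algebraic multiplicity. We write $P_Y$ for the orthogonal projection onto $Y$, and $C$ for constants that may change from line to line.

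Given data $b\in\mathcal H$, let $\mathcal K_m=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$ and $P_m=P_{\mathcal K_m}$. The GMRES iterate $f_m\in\mathcal K_m$ minimizes the norm of $r_m=b-Af_m$, with $f_0=0$. It is unique when $A$ is injective, and

$$\|r_m\|=\min\{\|p(A)b\|:\ \deg p\le m,\ p(0)=1\}.$$

The singular values $\sigma_j^{(m)}$ of the $(m+1)\times m$ Arnoldi Hessenberg matrix are the first $m$ singular values of $AP_m$. In particular $\sigma_j^{(m)}\le\sigma_j$.

The kernel is always real on $\Omega^2$. We call it *analytic* if it is holomorphic in a complex neighborhood of $\Omega^2$, and *entire* if it is holomorphic in $\mathbb C^2$. The sign condition is the following.

**(S)** *For each $n\ge1$, the function $\det[k(t_i,t_j)]_{i,j=1}^n$ does not change sign on $\Omega^n$.*

The sign may depend on $n$, and zeros are allowed. Condition (S) holds for totally positive and sign-regular kernels [13], and for kernels with positive semidefinite symmetric part. Many examples come from the Harish-Chandra–Itzykson–Zuber formula [11],

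$$\det[e^{x_iy_j}]_{i,j=1}^n=\frac{\Delta(x)\Delta(y)}{\prod_{j<n}j!}\,J_n(x,y),\qquad J_n(x,y)=\int_{U(n)}e^{\operatorname{tr}(XUYU^*)}\,dU. \tag{3}$$

Here $\Delta$ is the Vandermonde determinant, $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $dU$ is the Haar probability measure. By (3), every kernel $u(x)v(y)e^{\xi(x)\eta(y)}$ with $u,v\ge0$ and $\xi,\eta$ monotone satisfies (S). This includes BAART, the WING kernel $ye^{-xy^2}$, and Gaussian blurs $e^{-(x-\eta(y))^2}$ with a monotone distortion.

## 3 Growth of the resolvent

We first need an inequality of Harnack type.

**Lemma 1** *Let $U\supset\Omega$ be a bounded simply connected domain. There is $a=a(U)\ge1$ such that every $F$ holomorphic in $U$ with $|F|\le1$ satisfies*

$$\int_0^1\log|F(x)|\,dx\ge a\log|F(x_0)|,\qquad x_0\in\Omega.$$

*For $U=\{|z|<R\}$ one can take $a\to1$ as $R\to\infty$.*

*Proof.* We may assume $F(x_0)\ne0$. Let $G$ be the Green function of $U$, and let $U'\supset\Omega$ be a relatively compact subdomain. Dividing $F$ by the Blaschke factors of its zeros $w_j\in U'$ gives

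$$-\log|F|=u+\sum\nolimits_jG(\cdot,w_j),$$

with $u\ge0$ harmonic in $U'$. Harnack's inequality gives $u\le a_1u(x_0)$ on $\Omega$. Uniformly in $w\in U'$ and $x_0\in\Omega$, the integral $\int_0^1G(x,w)\,dx$ is bounded and $G(x_0,w)$ is bounded away from zero. This proves the first statement.

For the disc take $U'=\{|z|<\sqrt R\}$. Then $a_1\to1$, and $G(x,w)=\log R-\log|x-w|+O(1)$ on $\Omega\times U'$. With an absolute constant $C$,

$$\int_0^1\log|x-w|\,dx\ge\log(1+|w|)-C\ge\log|x_0-w|-C .$$

Hence $\int_0^1G(x,w)\,dx\le G(x_0,w)+O(1)$, while $G(x_0,w)\ge\frac12\log R-O(1)$. ∎

**Definition 2** *Let $n(\rho)=\#\{j:|\lambda_j|>\rho\}$. If the circle $|\zeta|=\rho$ does not meet the spectrum of $A$, set*

$$M(\rho)=3^{n(\rho)}\Big(1+\max_{|\zeta|=\rho}\|\zeta(\zeta I-A)^{-1}\|\Big).$$

*A number $\gamma>0$ is admissible if there is $C_\gamma$ such that every interval $[t/2,t]$, $0<t\le1$, contains a $\rho$ with $M(\rho)\le C_\gamma\rho^{-\gamma}$. Such a $\rho$ is called a good radius.*

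**Theorem 3** *Let $k$ satisfy (S). If $k$ is analytic, some $\gamma$ is admissible. If $k$ is entire, every $\gamma>0$ is admissible.*

*Proof. Choice of the radius.* Let $k(\cdot,y)$ be holomorphic and bounded, uniformly in $y\in\Omega$, in the Bernstein ellipse of $\Omega$ with parameter $R_0>1$. Polynomial approximation gives $\sigma_j\le CR_0^{-j}$, as in [14]. Thus $A$ is of trace class, and Weyl's inequality gives $|\lambda_j|\le(\sigma_1\cdots\sigma_j)^{1/j}\le CR_0^{-j/2}$. For $s=1/t\ge1$ it follows that

$$N(s):=\sum\nolimits_j\min(1,s|\lambda_j|)\le\frac{2\log s}{\log R_0}+C.$$

Define

$$W(r)=\prod\nolimits_j\frac{1+2r|\lambda_j|}{\big|1-r|\lambda_j|\big|}\ \ge1 .$$

The function $\tau\mapsto\int_1^2\log\frac{1+2u\tau}{|1-u\tau|}\,du$ is bounded on $(0,\infty)$ and is $O(\tau)$ at zero. So the mean of $\log W$ over $[s,2s]$ is at most an absolute multiple of $N(s)$. Choose $r\in[s,2s]$ where $\log W$ does not exceed its mean, and put $\rho=1/r$ and $W=W(r)$. The circle $|\zeta|=\rho$ misses the spectrum, and $n(\rho)\le2N(s)$. Therefore

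$$3^{n(\rho)}W\le C\,r^{\alpha/\log R_0}, \tag{4}$$

where $\alpha$ is an absolute constant.

*Use of the sign condition.* For a trace class operator with continuous kernel, the determinant equals both the Fredholm series and the product over the eigenvalues [19, Chapter 3]:

$$D(z)=\det(I-zA)=\prod\nolimits_j(1-z\lambda_j)=\sum_{n\ge0}(-z)^nd_n,\qquad d_n=\frac1{n!}\int_{\Omega^n}\det[k(t_i,t_j)]\,dt .$$

Fix $z$ with $|z|=r$ and let $\Gamma=zA(I-zA)^{-1}$. This operator is of trace class and has a continuous kernel, because

$$\Gamma=zA+z^2A(I+\Gamma)A. \tag{5}$$

For a continuous function $\phi$, acting by multiplication, we have $\det(I-zA(1+\phi))=D(z)\det(I-\Gamma\phi)$. Compare the terms of degree $p=1,2$ in $\phi$. Since $\phi$ is arbitrary and the integrands are continuous and symmetric,

$$(-1)^pD(z)\det[\Gamma(t_i,t_j)]_{i,j\le p}=p!\sum_{n\ge p}\binom np\frac{(-z)^n}{n!}\int\det[k(t_i,t_j)]_{i,j\le n}\,dt_{p+1}\cdots dt_n .$$

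This is the classical identity behind the correlation functions of determinantal point processes [15]. We take absolute values and integrate. By (S), the integral of the modulus of the minor of order $n$ is $n!\,|d_n|$. Since $\sum_n(2r)^n|d_n|\le\prod_j(1+2r|\lambda_j|)$, we get

$$\int_{\Omega^p}\big|\det[\Gamma(t_i,t_j)]\big|\,dt\le\frac{p!}{|D(z)|}\sum_n(2r)^n|d_n|\le p!\,W .$$

The cases $p=1$ and $p=2$ together give

$$\int_0^1\!\!\int_0^1|\Gamma(x,y)\Gamma(y,x)|\,dx\,dy\le W^2+2W\le3W^2. \tag{6}$$

*Use of analyticity.* Choose $U$ as in Lemma 1, with $k$ bounded and holomorphic on $U\times U$. Let $X=\max_{\Omega^2}|\Gamma(x,y)|$, so that $\|\Gamma\|\le X$. We may suppose $X\ge1$. By (5), the kernel of $\Gamma$ extends holomorphically to $U\times U$ and is bounded there by $B=C_Ur^2X$. Apply Lemma 1 in each variable, starting from a point where the maximum $X$ is attained. This yields

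$$\int_0^1\!\!\int_0^1\log\frac{|\Gamma(x,y)|}{B}\,dx\,dy\ge a^2\log\frac XB .$$

The transposed kernel has the same logarithmic integral. By (6) and Jensen's inequality,

$$3W^2\ge B^2(X/B)^{2a^2}=X^2(C_Ur^2)^{2-2a^2}.$$

Thus $X\le CWr^{2(a^2-1)}$. Since $\zeta(\zeta I-A)^{-1}=I+\Gamma$ for $\zeta=1/z$, estimate (4) shows that

$$\gamma=\frac{\alpha}{\log R_0}+2(a^2-1)$$

is admissible. If $k$ is entire, we may take $R_0$ arbitrarily large and $U$ an arbitrarily large disc. ∎

We record how the theorem will be used. Write $n=n(\rho)$, $M=M(\rho)$ and $|\phi|_\rho=\max_{|\zeta|=\rho}|\phi(\zeta)|$. Let $Q$ be the Riesz projection of $A$ for the disc $|\zeta|<\rho$, so that $I-Q$ has rank $n$. Then

$$\|\phi(A)Q\|\le3^{-n}M|\phi|_\rho,\qquad\|\psi(A)(I-Q)\|\le3^{-n}M|\psi|_\rho, \tag{7}$$

for $\phi$ holomorphic in $|\zeta|\le\rho$ and $\psi$ holomorphic in $\rho\le|\zeta|\le\infty$. Here $\psi$ is applied to the restriction of $A$ to the range of $I-Q$. Both bounds follow from Cauchy's formula, which in the second case reads

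$$\psi(A)(I-Q)=\psi(\infty)I-\frac1{2\pi i}\oint_{|\zeta|=\rho}\psi(\zeta)(\zeta I-A)^{-1}d\zeta .$$

**Corollary 4** *Let $k$ satisfy (S).*

*(i) If $k$ is analytic and $A$ has dense range, the root vectors of the nonzero eigenvalues span a dense subspace.*

*(ii) If $k$ is entire and $A$ has infinite rank, there are infinitely many nonzero eigenvalues, and $\log|\lambda_j|/\log\sigma_j\to1$.*

*Proof.* For an integer $l>\gamma$ we have $\|A^lQ\|\le C\rho^{l-\gamma}\to0$ along good radii. Since $A^l$ has dense range, (i) follows.

For (ii), take $\gamma<1$. At a good radius, (7) with $\phi(\zeta)=\zeta$ and $\psi(\zeta)=1/\zeta$ gives

$$\sigma_{n+1}\le C\rho^{1-\gamma},\qquad\sigma_n\ge\rho^{1+\gamma}/C\quad(\text{if }n\ge1).$$

The first bound forces $n(\rho)\to\infty$. Good radii in $[|\lambda_j|,2|\lambda_j|]$ and in $[|\lambda_j|/2,|\lambda_j|]$ then give $|\lambda_j|^{1+\gamma}/C\le\sigma_j\le C|\lambda_j|^{1-\gamma}$ for large $j$. Finally, $\gamma$ is arbitrarily small. ∎

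## 4 Convergence analysis

For $\mu=l+\nu$, with $l\ge0$ an integer and $0\le\nu<1$, let

$$S_\mu=A^l(AA^*)^{\nu/2}.$$

Our source condition is $f=S_\mu w$. For $\mu\le1$ it concerns the expansion of $f$ in the *left* singular functions, whereas the usual condition for LSQR concerns the right ones. Note that $AS_\mu=S_{\mu+1}$. The moment inequality $\|(AA^*)^{\nu/2}x\|\le\|x\|^{1-\nu}\|A^*x\|^\nu$ and (7) give

$$\|QS_\mu\|\le\|QA^l\|^{1-\nu}\|QA^{l+1}\|^\nu\le M\rho^\mu. \tag{8}$$

Part (a) of the next lemma is a standard argument (cf. [3]). In part (b) we remove the small zeros of the residual polynomial, an idea that goes back to Nemirovskii's analysis of the self-adjoint case [9, 16].

**Lemma 5** *Let $A$ be compact and injective, let $\|b-Af\|\le\delta$, and let the circle $|\zeta|=\rho$ miss the spectrum.*

*(a) If $m\ge n(\rho)$, then $\|r_m\|\le M\|Qb\|$.*

*(b) If $m=0$, or if $\|r_{m-1}\|>2M\|Qb\|$, then*

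$$\|f_m-f\|\le\|Qf\|+\frac M\rho\big(\delta+\|r_m\|\big)+\frac{3M^2}\rho\|Qb\|. \tag{9}$$

*Proof.* The polynomial $\prod_{j\le n}(1-\zeta/\lambda_j)$, evaluated at $A$, annihilates the range of $I-Q$. It is bounded by $2^n$ on the circle, so (7) gives (a).

For (b), the identity $A(f_m-f)=b-Af-r_m$ and (7) give

$$\|(I-Q)(f_m-f)\|\le M(\delta+\|r_m\|)/\rho .$$

It remains to bound $Qf_m$ when $m\ge1$. By (a), $m\le n$. Write $f_m=q(A)b$ and $r_m=p(A)b$, where $p(\zeta)=1-\zeta q(\zeta)$ has degree at most $m$. Factor $p=p_0p_1$, where $p_0$ collects the factors $1-\zeta/\theta$ with $|\theta|\le\rho/2$, and let $d=\deg p_0$. On the circle, each factor of $p_1$ has modulus at most 3, and the modulus of each factor of $p_0$ varies by a ratio of at most 3. Thus

$$|p_1|_\rho\le3^{n-d},\qquad|p_0|_\rho\,|1/p_0|_\rho\le3^d .$$

If $d=0$, then $|p|_\rho\le M$. If $d\ge1$, then $p_1$ competes in the minimization at step $m-1$, so that

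$$\|r_{m-1}\|\le\|p_1(A)Qb\|+\|(1/p_0)(A)(I-Q)r_m\|\le M\|Qb\|+3^{-n}M\,|1/p_0|_\rho\,\|r_{m-1}\| .$$

The hypothesis now gives $|1/p_0|_\rho\ge3^n/(2M)$, and hence $|p|_\rho\le2M$. In both cases $|q|_\rho\le3M/\rho$. By (7), $\|Qf_m\|\le3M^2\|Qb\|/\rho$. ∎

For noisy data we fix $0<\beta<1$ and stop at the first $m\ge0$ such that

$$\|r_m\|\le\delta^{1-\beta}. \tag{10}$$

**Theorem 6** *Let $k$ be analytic and satisfy (S), let $A$ be injective, and let $\gamma$ be admissible. Let $\mu>0$ and $2\gamma/(\mu+1)<\beta<1$. Assume that $f=S_\mu w$ with $\|w\|\le\omega$, and that $\|b-Af\|\le\delta$ with $0<\delta\le\delta_0$. Then (10) stops at an index $m=O(\log\delta^{-1})$, and*

$$\|f_m-f\|\le C\,\delta^{\frac{\mu-\gamma}{\mu+1}-\beta}\le C\,\delta^{\frac\mu{\mu+1}-2\beta}.$$

*The constants $C$ and $\delta_0$ depend only on $k,\gamma,\mu,\beta,\omega$. If $k$ is entire, the last bound holds for all $\mu>0$ and $0<\beta<1$.*

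*Proof.* Take a good radius in $[t/2,t]$, where $t=\delta^{1/(\mu+1)}$. By (8), for small $\delta$,

$$2M\|Qb\|\le2M^2(\omega\rho^{\mu+1}+\delta)\le C\delta^{1-2\gamma/(\mu+1)}\le\delta^{1-\beta}.$$

By Lemma 5(a), the rule stops at some $m\le n(\rho)\le\log_3M$. At this index Lemma 5(b) applies and gives

$$\|f_m-f\|\le\omega M\rho^\mu+4M\delta^{1-\beta}/\rho .$$

Since $M\le C_\gamma\rho^{-\gamma}$, the estimates follow. The last statement follows from Theorem 3. ∎

**Theorem 7** *Let $k$ be entire and satisfy (S), and let $A$ be injective. For all $\mu\ge0$ and $\varepsilon>0$ there are $C$ and $m_0$ such that, for $f=S_\mu w$, $b=Af$ and $m\ge m_0$,*

$$\|r_m\|\le C\sigma_{m+1}^{\mu+1-\varepsilon}\|w\|,\qquad\text{and, if }\mu>0,\qquad\|f_m-f\|\le C\sigma_{m+1}^{\mu-\varepsilon}\|w\| .$$

*In particular, $\|r_m\|\le C\sigma_{m+1}^{1-\varepsilon}\|f\|$ for every $f\in\mathcal H$.*

*Proof.* Normalize $\|w\|=1$. A good radius in $[|\lambda_{m+1}|,2|\lambda_{m+1}|]$ has $n(\rho)\le m$. Lemma 5(a) and (8) give $\|r_m\|\le C|\lambda_{m+1}|^{\mu+1-2\gamma}$, and the first bound follows from Corollary 4(ii).

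If $r_m=0$, then $f_m=f$. Otherwise define $\delta$ by $\delta^{1-\beta}=\|r_m\|$. By uniqueness of the minimizer, the iterate selected by (10) equals $f_m$. For large $m$, Theorem 6 gives

$$\|f_m-f\|\le C\|r_m\|^{(\frac{\mu}{\mu+1}-2\beta)/(1-\beta)} .$$

Take $\beta$ small and insert the first bound. ∎

**Remark 8** The exponent $\mu/(\mu+1)$ cannot be improved for entire kernels, by any method. Let $\varphi_j$ be a unit eigenvector for $\lambda_j$. By the moment inequality, the two solutions $\pm|\lambda_j|^\mu\varphi_j$ satisfy the source condition with $\omega=1$. Both are compatible with $b=0$ and $\delta=|\lambda_j|^{\mu+1}$.

Moreover, neither hypothesis on the kernel can simply be omitted from Theorem 7.

- Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $\Omega$. The kernel $\sum_je^{-j^2}e_{j+1}(x)e_j(y)$ is entire and defines an injective weighted shift. For $f=e_0$ we have $r_m=b$ for all $m$.
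- The Volterra kernel $(x-y)_+^2/2$ satisfies (S), since its principal minors vanish, and $\sigma_j=O(j^{-3})$. For $f=1$, Müntz's distance formula gives
$$\|r_m\|=\frac1{6\sqrt7}\prod_{j=2}^{m+1}\frac{3j-3}{3j+4}\asymp m^{-7/3}.$$

Both examples also show that the $\ell_p$ estimate of the residuals in [18, Section 4] requires additional assumptions.

## 5 The exponential kernels

From now on,

$$k(x,y)=e^{x\eta(y)},\qquad\eta\text{ entire, real and strictly monotone on }\Omega. \tag{11}$$

Condition (S) holds by (3). Both $A$ and $A^*$ are injective, because polynomials in $\eta$ and polynomials in $x$ are dense.

Let $\Pi_n$ and $\Pi_n^\eta$ be the spaces of polynomials of degree less than $n$ in the independent variable and in $\eta$, respectively. Let $\mathcal U_n$ and $\mathcal V_n$ be the spans of the first $n$ left and right singular functions. Noninteger indices are rounded down. We compare subspaces through

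$$\operatorname{gap}(X,Y)=\|(I-P_Y)P_X\|,$$

which satisfies the triangle inequality.

**Lemma 9** *There is $C$ such that, for $1\le l\le n$ and every closed subspace $Y$,*

$$\|(I-P_{\Pi_n})A\|\le\frac{C^n}{n!},\qquad\operatorname{gap}(\Pi_l,Y)\le C^nl!\Big(\frac1{n!}+\|(I-P_Y)A\|\Big). \tag{12}$$

*The same holds with $A^*$ and $\Pi^\eta$ in place of $A$ and $\Pi$. Moreover,*

$$C^{-n}/n!\le\sigma_n\le C^n/n!, \tag{13}$$

$$\operatorname{gap}(\Pi_l,\mathcal U_n),\ \operatorname{gap}(\Pi^\eta_l,\mathcal V_n),\ \operatorname{gap}(\mathcal V_l,\Pi^\eta_n)\ \le\ C^nl!/n!. \tag{14}$$

*Proof.* The first bound in (12) follows from the Taylor expansion of the exponential.

For the second, note that $\|p\|_{L^2(\eta(\Omega))}\le C\|p\circ\eta\|$, since $\eta'$ is bounded. Expansion in Legendre polynomials then shows that each $p(t)=\sum_{j<n}p_jt^j$ satisfies

$$\sum\nolimits_j|p_j|\le C^n\min(\|p\|,\|p\circ\eta\|).$$

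Let $p\in\Pi_l$ have norm one. The functional on $\Pi_n^\eta$ defined by $\eta^j\mapsto j!\,p_j$ therefore has norm at most $C^nl!$. So there is $w$ with $\|w\|\le C^nl!$ and $\int_0^1\eta^jw\,dy=j!\,p_j$ for $j<n$. Taylor's formula gives $\|Aw-p\|\le C^n\|w\|/n!$, which proves (12). The argument for $A^*$ is the same.

The upper bound in (13) follows from the first part of (12). Taking $Y=\mathcal U_{l-1}$ and $n=2l$ in the second part gives $1\le C^{2l}l!\,(1/(2l)!+\sigma_l)$, and hence the lower bound.

The first two estimates in (14) follow from (12) and (13). For the third, use $\operatorname{gap}(\mathcal V_l,Y)\le\|(I-P_Y)A^*\|/\sigma_l$. ∎

By (13) and Corollary 4,

$$\log|\lambda_j|\sim-j\log j,\qquad n(\rho)\sim\ell(\rho):=\frac{\log\rho^{-1}}{\log\log\rho^{-1}}. \tag{15}$$

### 5.1 The BAART equation

To apply GMRES to (2) we map both intervals affinely onto $\Omega$, as a discretization on uniform grids does. Up to a constant factor we obtain (11), with

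$$\eta(y)=\tfrac\pi2\cos\pi y,\qquad f(y)=\sin\pi y .$$

**Theorem 10** *For this problem the following statements hold.*

*(i) With exact data, GMRES satisfies $\|f_m-f\|\le m^{-(1-o(1))m}$ and $\|r_m\|\le m^{-(2-o(1))m}$.*

*(ii) Fix $0<\beta<1/4$. For small $\delta$ and every $b$ with $\|b-g\|\le\delta$, the rule (10) stops after at most $(\frac12+o(1))\ell(\delta)$ steps, and*

$$\|f_m-f\|\le C_\beta\,\delta^{1/2-2\beta}.$$

*(iii) For small $\delta$ there is $b$ with $\|b-g\|\le\delta$ such that, for every function $\phi$,*

$$\|\phi(A^*A)A^*b-f\|\ge C^{-1}\ell(\delta)^{-3/2}.$$

*This applies to all LSQR iterates, and to TSVD and standard Tikhonov regularization with any parameter.*

*Proof.* The $j$-th Taylor coefficient of $f$ is at most $\pi^j/j!$ in modulus. By (14),

$$\operatorname{dist}(f,\mathcal U_n)\le\sum_{j<n}\frac{\pi^j}{j!}\,\frac{C^n(j+1)!}{n!}+\sum_{j\ge n}\frac{\pi^j}{j!}\le\frac{C_1^n}{n!}.$$

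In view of (13), $f$ belongs to the range of $S_\mu$ for every $\mu<1$. Now (i) follows from Theorem 7. The error bound in (ii) follows from Theorem 6, with $\mu$ close to 1 and $\gamma$ small. The proof of that theorem and (15) give $m\le(1+o(1))\ell(\delta)/(\mu+1)$ for each $\mu<1$, which is the bound on the number of steps.

For (iii), let $n$ be the least index with $\sigma_{n+1}\le\delta$, so that $n\sim\ell(\delta)$. Take $b=P_{\mathcal U_n}g$. Then $\|b-g\|\le\delta$ and $\phi(A^*A)A^*b\in\mathcal V_n$. The space $\Pi^\eta_{2n}$ is spanned by the functions $\cos j\pi y$, $j<2n$, and on $\Omega$

$$\sin\pi y=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2j\pi y}{4j^2-1}.$$

Hence $\operatorname{dist}(f,\Pi_{2n}^\eta)\ge n^{-3/2}/C$. By (14),

$$\operatorname{dist}(f,\mathcal V_n)\ge\operatorname{dist}(f,\Pi^\eta_{2n})-C^{2n}n!/(2n)!,$$

and the last term is negligible. ∎

Thus GMRES benefits from the fact that $\sin\pi y$ is an entire function of $y$. The adjoint based methods in effect approximate it by polynomials in $\cos\pi y$, and in that variable it has square root singularities.

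### 5.2 The two polynomial scales

We now compare $\Pi_n$ with $\Pi^\eta_n$. Introduce angles $s,\vartheta\in[0,\pi]$ by

$$y=\sin^2\frac s2,\qquad\frac{\eta(y)-\eta(0)}{\eta(1)-\eta(0)}=\sin^2\frac\vartheta2 .$$

The function $\vartheta(s)$ is increasing and analytic on $[0,\pi]$. Indeed, near $s=0$ the left side of the second equation is an even, nonnegative analytic function of $s$. It therefore has an analytic square root that is positive for $s>0$. The endpoint $\pi$ is treated in the same way. Set

$$L=\max_{[0,\pi]}\vartheta'(s). \tag{16}$$

Since $\vartheta'$ has mean one, $L\ge1$, with equality exactly when $\eta$ is affine. For BAART, $\vartheta=\pi\sin^2(s/2)$ and $L=\pi/2$.

**Lemma 11** *(a) If $0<c<1/L$, then $\operatorname{gap}(\Pi^\eta_{cm},\Pi_m)\to0$.*

*(b) If $c>1/L$, there are $c'>0$ and subspaces $\mathcal W_m\subset\Pi^\eta_{cm}$ such that $\dim\mathcal W_m\ge c'm$ for large $m$, and $\|P_{\Pi_m}P_{\mathcal W_m}\|\to0$.*

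*(c) If $L>1$, the conclusion of (b) holds for some $c<1$ with $\Pi$ and $\Pi^\eta$ interchanged.*

*Proof.* By Nikolskii's inequality, a unit vector of $\Pi_m$ or $\Pi_m^\eta$ has maximum modulus $O(m)$. It is thus a cosine polynomial in $s$ or $\vartheta$, respectively, with coefficients $O(m)$.

(a) Choose $L'>L$ with $cL'<1$. For some $t_0>0$ we have $|\operatorname{Im}\vartheta(s+it)|\le L'|t|$ when $0\le s\le\pi$ and $|t|\le t_0$. A unit vector of $\Pi^\eta_{cm}$ is therefore bounded by $Cm^2e^{cL't_0m}$ in the Bernstein ellipse with parameter $e^{t_0}$. By Bernstein's theorem its distance from $\Pi_m$ is at most $Cm^2e^{(cL'-1)t_0m}$.

(b) Choose $1/L<c_0<c_1<c$ and a compact interval $J\subset(0,\pi)$ on which $c_0\vartheta'>1$. Let $\chi$ be smooth, supported in $\vartheta(J)$, and equal to one on an interval of length $2\pi/N$, with $N$ an integer. Consider the functions

$$w=\chi(\vartheta)\sum_{j\in N\mathbb Z\cap[c_0m,c_1m]}a_je^{ij\vartheta}.$$

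Parseval's identity on that interval gives $\sum|a_j|^2\le C\|w\|^2$. So these functions form a space of dimension at least $c'm$, and $\sum|a_j|\le C\sqrt m\,\|w\|$.

For $l\ge\lfloor cm\rfloor$, the $l$-th cosine coefficient of $\chi(\vartheta)e^{ij\vartheta}$ is $O(l^{-q})$ for every $q$. Hence the gap from this space to $\Pi^\eta_{cm}$ tends to zero.

For $l<m$, the phases $j\vartheta(s)\pm ls$ have derivative at least $m/C$ on $J$, and each of their derivatives is $O(m)$. Repeated integration by parts gives

$$\int_0^\pi\chi(\vartheta(s))\,e^{ij\vartheta(s)}\cos(ls)\,\sin s\,ds=O(m^{-q})$$

for every $q$. Thus $\|P_{\Pi_m}w\|=o(1)\|w\|$ uniformly. We take for $\mathcal W_m$ the projection of this space onto $\Pi^\eta_{cm}$.

(c) If $L>1$, there is a compact interval in $(0,\pi)$ on which $0<\vartheta'<1$. Repeat the proof of (b) there, with $s$ and $\vartheta$ interchanged. ∎

The mismatch between the two scales shows that the source condition cannot simply be dropped. In particular, the convergence of the iterates for all $f\in\mathcal H$, stated in [18, Section 3], fails for the BAART operator itself.

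**Theorem 12** *Let $k$ be as in (11), with $\eta$ not affine. For all $f$ in a dense $G_\delta$ subset of $\mathcal H$, the GMRES iterates for the exact data $Af$ are unbounded.*

*Proof.* Let $f^0$ be a finite combination of root vectors of nonzero eigenvalues. Such vectors are dense by Corollary 4. Fix $T>\|f^0\|+1$. By Lemma 11(c) there are $c<1$ and unit vectors $p_m\in\Pi_{cm}$ with $P_{\Pi^\eta_m}p_m\to0$. Put

$$\tilde f=f^0+TP_{\Pi^\eta_m}p_m,\qquad b=A\tilde f,\qquad f=f^0+Tp_m .$$

Then $\tilde f\to f^0$ as $m\to\infty$. By Lemma 9, $\|b-Af\|\le\delta:=TC^m/m!$. We shall regard $b$ as noisy data for $f$.

Choose $c<c_1<1$ and $\gamma$ with $5\gamma<\min(c_1-c,1-c_1)$. Take a good radius in $[t/2,t]$, where $t=m^{-c_1m}$. For large $m$ we have $Qf^0=0$. Apply (12) with $n=m$ and $Y$ the range of $I-Q$. Since $\|(I-P_Y)A\|\le\|QA\|\le M\rho$,

$$\|Qf\|\le TM\operatorname{dist}(p_m,Y)\le M^2m^{-(c_1-c-o(1))m}.$$

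Also $\|Qb\|\le M\rho\|Qf\|+M\delta$. Let $i$ be the first index with $\|r_i\|\le2M\|Qb\|$, which exists by Lemma 5(a). By (9),

$$\|f_i-f\|\le6M^3\big(\|Qf\|+\delta/\rho\big)\to0 .$$

So an iterate for the exact data $A\tilde f$ has norm at least $T-\|f^0\|-o(1)$.

For large $m$ we then have $i\ge1$ and $r_{i-1}\ne0$. As $A$ is injective, this implies that $Ab,\dots,A^ib$ are linearly independent. The $i$-th iterate is therefore continuous in the data near $b$. Since $T$ is arbitrary, for each $N$ the solutions having an iterate of norm greater than $N$ contain a dense open set. Baire's theorem concludes the proof. ∎

## 6 The approximation of the singular values

We continue with the kernels (11). The simplicity of their eigenvalues belongs to the classical theory of Kellogg, Gantmacher and Krein (see [13]). We need a quantitative form of it.

**Lemma 13** *The eigenvalues are real and simple, and $|\lambda_{n+1}|\le(1-e^{-Cn})|\lambda_n|$.*

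*Proof.* We use the theorems of Jentzsch and Hopf [10]. If a continuous kernel on a compact space with a finite measure takes values in $[J_-,J_+]\subset(0,\infty)$, its spectral radius is an algebraically simple eigenvalue. Every other eigenvalue has modulus at most $(J_+-J_-)/(J_++J_-)$ times this one.

The exterior power $\bigwedge^nA$ acts on the simplex $x_1\le\dots\le x_n$ with kernel $\det[k(x_i,y_j)]$. Its two leading eigenvalues are $\lambda_1\cdots\lambda_n$ and $\lambda_1\cdots\lambda_{n-1}\lambda_{n+1}$. Recall that $ST$ and $TS$ have the same nonzero eigenvalues, with multiplicities. By (3), the nonzero eigenvalues of $\bigwedge^nA$ are therefore, up to a common factor, those of the kernel $J_n(x,\eta(y))$ with respect to the measure $|\Delta(y)\Delta(\eta(y))|\,dy$. Since $|\log J_n|\le n\max_\Omega|\eta|$, the inequality follows. The moduli are thus distinct, and the eigenvalues are real because $k$ is real. ∎

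Let $\psi_j$ be a real unit eigenvector of $A^*$ for $\lambda_j$. We call $b$ *generic* if, for some $C$,

$$|\langle b,\psi_j\rangle|\ge e^{-Cj^2},\qquad j\ge1. \tag{17}$$

The Arnoldi algorithm does not break down for such $b$.

Condition (17) is mild. Let $b=g+e$, where $g$ is fixed and $e$ is a real Gaussian vector whose covariance dominates a positive multiple of $AA^*$. Then $\langle e,\psi_j\rangle$ has standard deviation at least $|\lambda_j|/C$. The probability that $|\langle b,\psi_j\rangle|\le e^{-j^2}$ is thus at most $Ce^{-j^2}/|\lambda_j|$. By (15) and the Borel-Cantelli lemma, $b$ is almost surely generic.

**Proposition 14** *If $b$ is generic, then*

$$\sigma_{m+1}\le\|(I-P_m)A\|\le\sigma_{m+1}^{1-o(1)},$$

*and $\operatorname{gap}(\Pi_{cm},\mathcal K_m)\to0$ for every $0<c<1$. In particular, the union of the Krylov subspaces is dense.*

*Proof.* The lower bound holds because $P_mA$ has rank at most $m$. By Lemma 13,

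$$|\lambda_j-\lambda_l|\ge e^{-Cn}\max(|\lambda_j|,|\lambda_l|),\qquad j\ne l,\quad j,l\le n. \tag{18}$$

Let $E_j$ be the rank one spectral projection for $\lambda_j$. For large $j$ take a good radius in $[|\lambda_j|/2,|\lambda_j|]$, so that $j\le n(\rho)\le2j$ by (15). Apply (7) to

$$\psi(\zeta)=\prod_{l\le n(\rho),\ l\ne j}\frac{\zeta^{-1}-\lambda_l^{-1}}{\lambda_j^{-1}-\lambda_l^{-1}} .$$

By (18), each factor is at most $4e^{Cj}$ on the circle. Hence $\|E_j\|\le e^{Cj^2}$.

Now fix $0<c_1<c_2<1$. Take good radii $\rho_1\in[|\lambda_{c_1m}|,2|\lambda_{c_1m}|]$ and $\rho_2\in[|\lambda_m|,2|\lambda_m|]$, with Riesz projections $Q_1,Q_2$. The numbers $n_i=n(\rho_i)$ satisfy $n_1\sim c_1m$, $n_2\sim m$ and $n_2<m$. For $j\le n_1$ let

$$p_j(\zeta)=\prod_{l\le n_2,\ l\ne j}\frac{\zeta-\lambda_l}{\lambda_j-\lambda_l}.$$

On $|\zeta|=\rho_2$ each factor is at most $2e^{Cm}\min(1,|\lambda_l/\lambda_j|)$. There are $(1-c_2-o(1))m$ factors with $l\ge c_2m$, and for each of them $|\lambda_l/\lambda_j|\le m^{-(c_2-c_1-o(1))m}$. Thus $|p_j|_{\rho_2}\le\exp(-c'm^2\log m)$ for some $c'>0$.

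The vector $p_j(A)b=E_jb+p_j(A)Q_2b$ lies in $\mathcal K_m$, and $\|E_jb\|\ge|\langle b,\psi_j\rangle|\ge e^{-Cm^2}$. Since $E_jb$ spans the range of $E_j$,

$$\|(I-P_m)E_j\|\le\|E_j\|\,\frac{\|p_j(A)Q_2b\|}{\|E_jb\|}\le\exp(Cm^2-c'm^2\log m).$$

From $A=AQ_1+\sum_{j\le n_1}\lambda_jE_j$ and $\|AQ_1\|\le C\rho_1^{1-\gamma}$ we obtain

$$\|(I-P_m)A\|\le m^{-(c_1(1-\gamma)-o(1))m}.$$

As $c_1$ may be taken close to 1 and $\gamma$ close to 0, the upper bound follows from (13). The statement about the gap follows from (12), with $Y=\mathcal K_m$ and $n=m$. ∎

**Theorem 15** *Let $k$ be as in (11), let $b$ be generic, and let $L$ be given by (16). Then*

$$\lim_{m\to\infty}\ \min_{j\le cm}\frac{\sigma_j^{(m)}}{\sigma_j}=\begin{cases}1,&0<c<1/L,\\[2pt]0,&1/L<c\le1.\end{cases}$$

*Consequently, for any fixed relative tolerance in $(0,1)$, the number of consecutive leading singular values computed to that tolerance is asymptotic to $m/L$. For the BAART operator it is asymptotic to $2m/\pi$.*

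*Proof.* Let $c<1/L$. Choose $c_2<1$ and $c_1$ with $c<c_1<c_2/L$. By (14), Lemma 11(a) and Proposition 14,

$$\operatorname{gap}(\mathcal V_{cm},\mathcal K_m)\le\operatorname{gap}(\mathcal V_{cm},\Pi^\eta_{c_1m})+\operatorname{gap}(\Pi^\eta_{c_1m},\Pi_{c_2m})+\operatorname{gap}(\Pi_{c_2m},\mathcal K_m)\to0 .$$

For $j\le cm$ and $u\in\mathcal U_j$ we have $A^*u\in\mathcal V_{cm}$. Hence $\|P_mA^*u\|\ge(1-o(1))\sigma_j\|u\|$, uniformly in $j$. The max-min principle gives the first case.

Now let $1/L<c_0<c_1<c\le1$. Take $\mathcal W_m\subset\Pi^\eta_{c_0m}$ from Lemma 11(b), of dimension at least $c'm$, and put $m'=\lfloor(1-c'/2)m\rfloor$. By Proposition 14, for large $m$ the space $\mathcal Z=\mathcal K_m\ominus P_m\Pi_{m'}$ has dimension $m-m'$. So $\mathcal W'=\mathcal W_m\cap\mathcal Z^\perp$ has dimension $d\ge c'm/2-1$.

For a unit vector $w\in\mathcal W'$ we can write $P_mw=P_mp$, with $p\in\Pi_{m'}$ and $\|p\|\le2$. Then, uniformly in $w$,

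$$\|P_mw\|^2=\langle w,p\rangle-\langle w,(I-P_m)p\rangle\to0 .$$

By (13), the geometric mean of the ratios $\sigma_{l+1}/\sigma_l$ over $c_1m\le l\le cm$ is $O(1/m)$. Choose $l$ in this range with $\sigma_{l+1}/\sigma_l=O(1/m)$. By (14), $\operatorname{gap}(\mathcal W',\mathcal V_l)\to0$. Thus $\mathcal W''=P_{\mathcal V_l}\mathcal W'$ has dimension $d$, and there are numbers $\varepsilon_m\to0$ with

$$\|P_{\mathcal W''}P_m\|\le\varepsilon_m,\qquad\sigma_{l+1}\le\varepsilon_m\sigma_l .$$

Let $T=P_{\mathcal V_l}+\varepsilon_m(I-P_{\mathcal V_l})$. The first $l$ singular values of $AT^{-1}$ are $\sigma_1,\dots,\sigma_l$. The contraction $TP_m$ lies within $2\varepsilon_m$ of $(P_{\mathcal V_l}-P_{\mathcal W''})P_m$, whose rank is at most $l-d$. Horn's inequality for the product $AP_m=(AT^{-1})(TP_m)$ gives

$$\prod_{j\le l}\sigma_j^{(m)}\le\prod_{j\le l}\sigma_j(AT^{-1})\,\sigma_j(TP_m)\le(2\varepsilon_m)^d\prod_{j\le l}\sigma_j .$$

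Therefore $\min_{j\le l}\sigma_j^{(m)}/\sigma_j\le(2\varepsilon_m)^{d/l}$. This tends to zero because $d/l$ is bounded away from zero. ∎

The constant $2/\pi$ is familiar from spectral methods, where polynomials need $\pi$ degrees of freedom per wavelength [7, 20]. It appears here because the Krylov subspaces of BAART behave like spaces of algebraic polynomials, while its right singular subspaces behave like spaces of cosines.

## 7 Conclusion

For injective operators with an entire kernel satisfying (S), the residual behavior predicted in [18] holds up to an arbitrarily small loss in the exponent, with no assumption on the departure from normality. Under a source condition the error converges at a nearly optimal rate. For BAART this explains the accuracy of GMRES and proves its advantage over LSQR. The advantage depends on the solution, since for the same operator the iterates are unbounded for a dense $G_\delta$ set of solutions.

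Two questions remain open. Our proof requires the threshold $\delta^{1-\beta}$ and does not cover the classical threshold $\tau\delta$ with constant $\tau$. It is also confined to one space dimension, where $n(\rho)=O(\log\rho^{-1})$.

## References

[1] M. L. Baart, The use of auto-correlation for pseudo-rank determination in noisy ill-conditioned linear least-squares problems, IMA J. Numer. Anal. 2 (1982), 241–247.

[2] D. Calvetti, B. Lewis, L. Reichel, On the regularizing properties of the GMRES method, Numer. Math. 91 (2002), 605–625.

[3] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, C. D. Meyer, GMRES and the minimal polynomial, BIT 36 (1996), 664–675.

[4] N. A. Caruso, A note on the Krylov solvability of compact normal operators on Hilbert space, Complex Anal. Oper. Theory (2023), arXiv:2210.04752.

[5] N. A. Caruso, A. Michelangeli, P. Novati, On Krylov solutions to infinite-dimensional inverse linear problems, Calcolo 56 (2019), 32.

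[6] S. Gazzola, S. Noschese, P. Novati, L. Reichel, Arnoldi decomposition, GMRES, and preconditioning for linear discrete ill-posed problems, Appl. Numer. Math. 142 (2019), 102–121.

[7] D. Gottlieb, S. A. Orszag, Numerical Analysis of Spectral Methods. SIAM, Philadelphia, 1977.

[8] D. Halikias, M. E. Hochstenbach, A. Townsend, Transpose-free linear algebra, arXiv:2606.01335 (2026).

[9] M. Hanke, Conjugate Gradient Type Methods for Ill-Posed Problems. Longman, Harlow, 1995.

[10] E. Hopf, An inequality for positive linear integral operators, J. Math. Mech. 12 (1963), 683–692.

[11] C. Itzykson, J.-B. Zuber, The planar approximation. II, J. Math. Phys. 21 (1980), 411–421.

[12] T. K. Jensen, P. C. Hansen, Iterative regularization with minimum-residual methods, BIT 47 (2007), 103–120.

[13] S. Karlin, The existence of eigenvalues for integral operators, Trans. Amer. Math. Soc. 113 (1964), 1–17; and Total Positivity, Vol. I. Stanford University Press, 1968.

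[14] G. Little, J. B. Reade, Eigenvalues of analytic kernels, SIAM J. Math. Anal. 15 (1984), 133–136.

[15] O. Macchi, The coincidence approach to stochastic point processes, Adv. Appl. Probab. 7 (1975), 83–122.

[16] A. S. Nemirovskii, The regularizing properties of the adjoint gradient method in ill-posed problems, USSR Comput. Math. Math. Phys. 26(2) (1986), 7–16.

[17] A. Neubauer, Augmented GMRES-type versus CGNE methods for the solution of linear ill-posed problems, Electron. Trans. Numer. Anal. 51 (2019), 412–431.

[18] P. Novati, Some properties of the Arnoldi based methods for linear ill-posed problems, SIAM J. Numer. Anal. 55 (2017), 1437–1455.

[19] B. Simon, Trace Ideals and Their Applications. Second Edition. American Mathematical Society, Providence, 2005.

[20] J. A. C. Weideman, L. N. Trefethen, The eigenvalues of second-order spectral differentiation matrices, SIAM J. Numer. Anal. 25 (1988), 1279–1298.
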